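\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\sY}{\mathscr{Y}}
\newcommand{\Lk}{\mathsf{L}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bp}{\boldsymbol{p}}
\newcommand{\bP}{\boldsymbol{P}}
\newcommand{\bE}{\boldsymbol{E}}
\newcommand{\bet}{\boldsymbol{\eta}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bphi}{\boldsymbol{\phi}}
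\newcommand{\bPhi}{\boldsymbol{\Phi}}
\newcommand{\fin}{\hfill$\blacksquare$}

\begin{document}

\title{\textbf{Grid Based Nonlinear Filtering Simplified:}\\
\textbf{Cell Averages \& Asymptotic Optimality}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Kalogerias and
Petropulu on grid based filtering of a compactly supported Markov
process in conditionally Gaussian noise. The theorem says that the
recursive filters and predictors obtained from \textit{Markovian} or
\textit{marginal} state quantization converge to the optimal ones,
uniformly over a finite horizon and over an event of explicitly high
probability. Our proof treats both quantizations, state functionals and
prediction by one backward induction. It rests on two properties of
averaging over grid cells: it is a contraction, and its effect on any
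fixed function vanishes as the grid is refined. The proof also needs
weaker hypotheses. For the marginal filter, \textit{conditional
regularity can be dropped}, so that the transition kernel is arbitrary.
For the Markovian filter, the Feller property replaces the Lipschitz
condition.
\end{abstract}

\noindent\textbf{Keywords.} Nonlinear Filtering, Grid Based Filtering,
State Quantization, Markov Processes, Ulam's Method.

\section{Introduction}

The Minimum Mean Square Error (MMSE) estimate of a hidden Markov state
can rarely be computed by a finite dimensional recursion. A grid based
filter gets around this by cutting the state space into finitely many
cells, modeling the motion between cells as a Markov chain, and feeding
the actual observations to the filter of that chain. The basic question
is whether the output approaches the MMSE estimate as the cells shrink.

Kalogerias and Petropulu \cite{KP16} answered this affirmatively for two
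choices of the chain. For the Markovian quantization they assume a
Lipschitz transition mapping, and for the marginal quantization they
assume a property of the kernel which they call conditional regularity.
Their main result is \cite[Theorem 5]{KP16}, which contains their
Theorems 3 and 4. Its proof combines a change of measure, a pathwise
estimate for the quantized state, a martingale difference decomposition,
a comparison of two different approximate filters, and an extra
expansion for prediction. It also relies on the convergence theorem of a
separate paper \cite{KP15}.

In this paper, the result is proved without any of these steps. The
contributions are the following.

\textbf{1)} We compare the recursive filter directly with the optimal
one. The comparison is a single inequality, \eqref{eq:key}, which serves
for both quantizations. Functionals and prediction only change the
factors in a product. The convergence proof takes up the three short
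appendices. Beyond elementary probability and analysis, it uses only the
density of continuous functions in $L^{1}$.

\textbf{2)} We obtain the full conclusion of \cite{KP16}, with the same
probability bound, under weaker assumptions (Theorem \ref{thm:main}).
The marginal filter converges for every Markov kernel, and the Markovian
filter for every Feller kernel. The observation model need only be
continuous, and the state need not be stationary.

\textbf{3)} In particular, the marginal filter converges for the
truncated Gaussian autoregressions of \cite{KP16}, for which conditional
regularity was verified there only up to a nonvanishing term.

\subsection*{Relation to the Literature}

The ingredients of the proof are known. Both quantization filters were
analyzed by Pag\`es and Pham \cite{PP05}; see also \cite{PS15}. The
comparison of exact and quantized \textit{backward} recursions is taken
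from that line of work, where Lipschitz constants are propagated through
the recursion to obtain rates. Strong $L^{1}$ convergence of cell
averages is a basic step in the analysis of Ulam's method \cite{Li76}.
Its suitability for products of Markov operators is the theme of the
strong approximation of copulas \cite{LMT98,Kulpa99}, which is the
closest antecedent of our treatment of the marginal case. A similar
density argument is used for quantized martingale couplings in
\cite{JP20}.

Transition matrices built from general weights on the cells appear in
partially observed control. Kara, Bayraktar and Y\"uksel
\cite[Section 3]{KBY24} show that they yield asymptotically optimal
policies for weakly continuous kernels, so the sufficiency of the Feller
property is to be expected. Deducing continuity of a filter in the law
of the signal from Bayes' formula is also standard \cite{BKK99}. A short
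induction for convergence of filters is given in
\cite[Lemma 2.4]{CLM18}. It requires the kernels to converge in total
variation, which grid approximations in general do not.

What we add is the observation that, in the right norm, the backward
recursion needs no regularity estimates at all, and that it then yields
the whole theorem of \cite{KP16}. We know of no earlier statement of
that theorem for arbitrary kernels.

Section 2 sets up the model and recalls the result to be proved. Section
3 describes the quantizations and states two lemmata. Section 4 contains
the main theorem, Section 5 gives examples, and Section 6 concludes.

\textit{Notation}: We write $\mathbb{N}_{T}=\{0,\ldots,T\}$ and
$\by_{0:t}=(\by_{0},\ldots,\by_{t})$. For vectors, $\|\cdot\|_{p}$ is
the $\ell_{p}$-norm. For functions, $\|\cdot\|_{\infty}$ is the supremum
norm, with no exceptional set. Grids are indexed by $n$, and all limits
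are taken as $n\to\infty$.

\section{System Model \& Problem Formulation}

\subsection{System Model \& Technical Assumptions}

On a probability space $(\Omega,\mathscr{F},\cP)$, let
$\{X_{t}\}_{t\ge-1}$ be a Markov process with values in a compact set
$\cZ\subset\R^{M}$. Let $\nu_{t}$ be the law of $X_{t}$, and let
$\cK_{t}(\cdot|\bx)$ be the transition kernel on $\cZ$ from time $t-1$
to time $t$. It acts on bounded Borel functions by
$(\cK_{t}h)(\bx)=\int h(\boldsymbol{z})\,
\cK_{t}(\mathrm{d}\boldsymbol{z}|\bx)$. The observations are
\begin{equation}
\by_{t}=\bmu_{t}(X_{t})+\sqrt{\mathbf{C}_{t}(X_{t})}\,\bu_{t}\in\R^{N},
\qquad t\ge0,\label{eq:obs}
\end{equation}
where the $\bu_{t}$ are independent standard Gaussian vectors,
independent of the state process and of any noise driving it. Put
$\sY_{t}=\sigma\{\by_{0:t}\}$.

\medskip\noindent
\textbf{Assumption 1: (Continuity \& Nondegeneracy)} For each $t$, the
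maps $\bmu_{t}$ and $\mathbf{C}_{t}$ are continuous on $\cZ$, and
$\mathbf{C}_{t}(\bx)$ is positive definite for all $\bx\in\cZ$.
\medskip

This is implied by Assumptions 1 and 2 of \cite{KP16}. Let
$\Lk_{t}(\bx,\cdot)$ be the Gaussian density with mean $\bmu_{t}(\bx)$
and covariance $\mathbf{C}_{t}(\bx)$. By Assumption 1, $\Lk_{t}$ is
strictly positive and jointly continuous on $\cZ\times\R^{N}$.

\subsection{Prior Results \& Problem Formulation}

Fix a time $t\ge0$ and a prediction horizon $\rho\ge0$; filtering is the
case $\rho=0$. For a continuous function $h$ on $\cZ$ and a
deterministic record $\bet=(\bet_{0},\ldots,\bet_{t})\in(\R^{N})^{t+1}$,
define
\begin{equation}
U(h,\bet)\triangleq\E\Big\{h(X_{t+\rho})
\prod_{s=0}^{t}\Lk_{s}(X_{s},\bet_{s})\Big\}.\label{eq:U}
\end{equation}
This is continuous in $\bet$ by bounded convergence, and $U(1,\bet)>0$.
Given the state process, the product in \eqref{eq:U} is the density of
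$\by_{0:t}$. Hence, by Fubini's theorem,
$\E\{h(X_{t+\rho})\mathbf{1}_{\mathcal{B}}(\by_{0:t})\}
=\int_{\mathcal{B}}U(h,\bet)\,\mathrm{d}\bet$ for every Borel set
$\mathcal{B}$. Thus $\by_{0:t}$ has density $U(1,\cdot)$, and we get
Bayes' formula
\begin{equation}
\E\{h(X_{t+\rho})\,|\,\sY_{t}\}
=\frac{U(h,\by_{0:t})}{U(1,\by_{0:t})}.\label{eq:Bayes}
\end{equation}
We always use this version of the conditional expectation.

Now let $\{\bphi_{t}\}_{t\ge0}$ be continuous vector valued functions on
$\cZ$, and let $\cE^{n}(\bphi_{t+\rho}(X_{t+\rho})|\sY_{t})$ be the
estimate computed on the $n$-th grid, as defined in \eqref{eq:filter}
below. The assertion of \cite[Theorem 5]{KP16} is that, for every
$T\in\mathbb{N}$ and $C\ge1$, there is an event $\widehat{\Omega}_{T}$
such that
\begin{gather}
\cP(\widehat{\Omega}_{T})\ge1-(T+1)^{1-CN}e^{-CN},\label{eq:prob}\\
\sup_{t\in\mathbb{N}_{T}}\ \sup_{\omega\in\widehat{\Omega}_{T}}
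\big\|\cE^{n}(\bphi_{t+\rho}(X_{t+\rho})|\sY_{t})
-\E\{\bphi_{t+\rho}(X_{t+\rho})|\sY_{t}\}\big\|_{1}(\omega)
\longrightarrow0.\label{eq:goal}
\end{gather}
It is proved there for uniform grids on a cube, under the Lipschitz and
conditional regularity hypotheses mentioned in the Introduction. Our
goal is to prove \eqref{eq:prob} and \eqref{eq:goal} from first
principles.

\section{State Quantizations}

\begin{defn}\label{def:grid}
\textbf{(Grids \& Cell Weights)} For each $n$, let
$\cZ_{n}^{1},\ldots,\cZ_{n}^{L_{n}}$ be a partition of $\cZ$ into Borel
cells, such that the largest cell diameter tends to $0$ as $n\to\infty$.
Choose points $\bx_{n}^{j}\in\cZ_{n}^{j}$, and let $\cQ_{n}$ map all of
$\cZ_{n}^{j}$ to $\bx_{n}^{j}$. \textit{Cell weights} are probability
measures $w_{t,n}^{j}$ on $\cZ_{n}^{j}$, for $t\ge-1$. They define the
\textit{cell averages} and the column stochastic matrices
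\begin{equation}
(\cA_{t}^{n}h)(\bx)\triangleq\int h\,\mathrm{d}w_{t,n}^{j}
\quad(\bx\in\cZ_{n}^{j}),\qquad
\bP_{t}^{n}(i,j)\triangleq
\int\cK_{t}(\cZ_{n}^{i}|\bx)\,w_{t-1,n}^{j}(\mathrm{d}\bx).
\label{eq:AP}
\end{equation}
The \textit{grid chain} $\{Z_{t}^{n}\}_{t\ge-1}$ is a Markov chain on
the points $\bx_{n}^{j}$ with transition matrices $\bP_{t}^{n}$, started
from the law of $\cQ_{n}(X_{-1})$.
\end{defn}

The grids need not be uniform or nested. The two quantizations of
\cite{KP16} correspond to two choices of the weights.

\subsection{Marginal Quantization}

Let $w_{t,n}^{j}$ be $\nu_{t}$ conditioned on $\cZ_{n}^{j}$, with an
arbitrary choice if $\nu_{t}(\cZ_{n}^{j})=0$. Then
\[
\bP_{t}^{n}(i,j)=\cP(X_{t}\in\cZ_{n}^{i}\,|\,X_{t-1}\in\cZ_{n}^{j})
\]
whenever the right side is defined. This is the matrix of the marginal
filter. For a stationary, time homogeneous state, it can be taken
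independent of $t$.

\subsection{Markovian Quantization}

Let $w_{t,n}^{j}$ be the point mass at $\bx_{n}^{j}$. Suppose that
$X_{t}=f_{t}(X_{t-1},W_{t})$, where $X_{-1},W_{0},W_{1},\ldots$ are
independent, so that $(\cK_{t}h)(\bx)=\E\{h(f_{t}(\bx,W_{t}))\}$. Then
the grid chain is realized by
\[
Z_{-1}^{n}=\cQ_{n}(X_{-1}),\qquad
Z_{t}^{n}=\cQ_{n}\big(f_{t}(Z_{t-1}^{n},W_{t})\big),
\]
which is the Markovian quantization. If $f_{t}(\cdot,W_{t})$ is almost
surely continuous, bounded convergence shows that $\cK_{t}$ is
\textit{Feller}, that is, it maps continuous functions to continuous
functions. This covers the Lipschitz mappings of
\cite[Assumption 3]{KP16}.

\subsection{Convergence of the Grid Chain}

Both settings of \cite{KP16} are therefore included in the following.

\medskip\noindent
\textbf{Assumption 2: (Weights \& Kernels)} One of these two cases
holds.
\begin{itemize}
\item[\textbf{(A)}] The weights are the marginal ones. The kernels are
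arbitrary.
\item[\textbf{(B)}] The kernels are Feller. The weights are arbitrary.
\end{itemize}

To each case we attach a class $\cH$ of functions on $\cZ$, and
seminorms defined for all bounded Borel functions:
\[
\begin{array}{lll}
\text{Case (A):} & \cH\triangleq\{\text{bounded Borel functions}\}, &
\|h\|_{(t)}\triangleq\int|h|\,\mathrm{d}\nu_{t};\\[4pt]
\text{Case (B):} & \cH\triangleq\{\text{continuous functions}\}, &
\|h\|_{(t)}\triangleq\|h\|_{\infty}.
\end{array}
\]
Either way, $\cH$ contains the continuous functions, and it is closed
under products and under each $\cK_{t}$. After the next lemma, the two
cases are never distinguished again.

\begin{lem}\label{lem:avg}
\textbf{\textup{(Cell Averages)}} Under Assumption 2, every bounded
Borel $h$ satisfies
\begin{equation}
\|\cK_{t}h\|_{(t-1)}\le\|h\|_{(t)}\quad(t\ge0),\qquad
\|\cA_{t}^{n}h\|_{(t)}\le\|h\|_{(t)}\quad(t\ge-1).\label{eq:contr}
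\end{equation}
If $h\in\cH$, then also $\|\cA_{t}^{n}h-h\|_{(t)}\to0$ for each
$t\ge-1$.
\end{lem}
\begin{proof}[Proof of Lemma \ref{lem:avg}]
Given in Appendix A.
\end{proof}

\begin{lem}\label{lem:prod}
\textbf{\textup{(Convergence of Products)}} Let Assumption 2 hold. For
$s\in\mathbb{N}_{S}$, let $g_{s}^{n}$ and $g_{s}$ be continuous real
functions on $\cZ$ with $\|g_{s}^{n}-g_{s}\|_{\infty}\to0$. Then
\begin{equation}
\E\Big\{\prod_{s=0}^{S}g_{s}^{n}(Z_{s}^{n})\Big\}\longrightarrow
\E\Big\{\prod_{s=0}^{S}g_{s}(X_{s})\Big\}.\label{eq:prod}
\end{equation}
\end{lem}
\begin{proof}[Proof of Lemma \ref{lem:prod}]
Given in Appendix B.
\end{proof}

\section{Grid Based Filtering: Recursion \& Asymptotic Optimality}

\subsection{Filtering, Prediction \& State Functionals}

The grid based filter is the linear recursion
\begin{equation}
\bE_{-1}^{n}(j)\triangleq\nu_{-1}(\cZ_{n}^{j}),\qquad
\bE_{t}^{n}\triangleq
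\boldsymbol{\Lambda}_{t}^{n}\bP_{t}^{n}\bE_{t-1}^{n}\quad(t\ge0),
\label{eq:rec}
\end{equation}
where $\boldsymbol{\Lambda}_{t}^{n}$ is the diagonal matrix with entries
$\Lk_{t}(\bx_{n}^{j},\by_{t})$. Let $\bPhi_{t}^{n}$ be the matrix with
columns $\bphi_{t}(\bx_{n}^{j})$. The resulting estimate is
\begin{equation}
\cE^{n}(\bphi_{t+\rho}(X_{t+\rho})|\sY_{t})
\triangleq\bPhi_{t+\rho}^{n}\,\bp_{t,\rho}^{n},\qquad
\bp_{t,\rho}^{n}\triangleq
\frac{\bP_{t+\rho}^{n}\cdots\bP_{t+1}^{n}\bE_{t}^{n}}
{\|\bE_{t}^{n}\|_{1}},\label{eq:filter}
\end{equation}
where an empty matrix product is the identity. For time invariant
matrices, this is exactly the estimator of \cite[Theorem 5]{KP16}.
Finally, let $U_{n}(h,\bet)$ be defined by \eqref{eq:U}, with the grid
chain $Z^{n}$ in place of $X$.

\begin{thm}\label{thm:main}
\textbf{\textup{(Asymptotic Optimality of Grid Based Estimators)}} Let
Assumptions 1 and 2 hold. For all $T,\rho\in\mathbb{N}$ and all
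continuous functionals $\{\bphi_{t}\}$, the following are true.
\begin{itemize}
\item[\textup{(a)}] For each $t$, the recursive estimate
\eqref{eq:filter} equals
$U_{n}(\bphi_{t+\rho},\by_{0:t})/U_{n}(1,\by_{0:t})$.
\item[\textup{(b)}] For every $R<\infty$, the convergence
\eqref{eq:goal} holds on the event
\[
\widehat{\Omega}_{T}\triangleq
\Big\{\max_{s\in\mathbb{N}_{T}}\|\by_{s}\|_{2}\le R\Big\}.
\]
\item[\textup{(c)}] Let $\bar{\mu}$ and $\bar{\lambda}$ be the maxima of
$\|\bmu_{s}(\bx)\|_{2}$ and of the largest eigenvalue of
$\mathbf{C}_{s}(\bx)$, over $s\in\mathbb{N}_{T}$ and $\bx\in\cZ$. For
every $C\ge1$, this event satisfies \eqref{eq:prob} if
\[
R=\bar{\mu}+\sqrt{6\bar{\lambda}\,CN\,(1+\log(T+1))}.
\]
\end{itemize}
In particular, the same event serves for all grids, functionals and
prediction horizons.
\end{thm}
\begin{proof}[Proof of Theorem \ref{thm:main}]
Given in Appendix C.
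\end{proof}

\begin{rem}
In \cite{KP16}, the approximate filters are first introduced as ratios
of conditional expectations under a reference measure. That measure
replaces the conditional density of the observations by a standard
Gaussian one, which makes them independent of the chain and leaves the
law of the chain unchanged. Conditioning on $\sY_{t}$ then just freezes
$\by_{0:t}$ and gives the ratio in (a). So (a) is the recursive
representation asserted in \cite[Theorems 3 and 4]{KP16}. The
nonrecursive marginal filter of \cite[Theorem 2]{KP16} is the same ratio
with $\cQ_{n}(X_{s})$ in place of $Z_{s}^{n}$. For that process,
\eqref{eq:prod} is immediate, because $g_{s}^{n}\circ\cQ_{n}\to g_{s}$
uniformly. The proof of (b) thus covers it as well.\fin
\end{rem}

\begin{rem}\label{rem:CR}
\textbf{(Why Conditional Regularity Is Not Needed)} Consider marginal
weights for a stationary state, and drop the time indices. Conditional
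regularity of type I asks that
\[
\max_{i}\big|\cK\mathbf{1}_{\cZ_{n}^{i}}
-\cA^{n}\cK\mathbf{1}_{\cZ_{n}^{i}}\big|\le\delta_{n}/L_{n}
\qquad\nu\text{-almost everywhere},
\]
for uniformly integrable functions $\delta_{n}$ tending to $0$ almost
everywhere. Type II is a similar requirement on transition densities.
Either one forces $\cA^{n}\cK h-\cK h\to0$ in $L^{1}(\nu)$
\textit{uniformly} over all $h$ that are constant on cells and bounded
by $1$. In the decomposition \eqref{eq:split}, the averaging error falls
on a function that does not depend on $n$. Convergence for each
\textit{fixed} function is then enough, and by Lemma \ref{lem:avg} it
always holds.\fin
\end{rem}

\subsection{Filter Performance}

The covariance approximation of \cite[Theorem 6]{KP16} follows at once.
Write $\bPhi=\bPhi_{t+\rho}^{n}$ and $\bp=\bp_{t,\rho}^{n}$, and let
$\phi^{k}$ be the coordinates of $\bphi_{t+\rho}$. The $(k,l)$ entry of
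\[
\bPhi\big[\mathrm{diag}(\bp)-\bp\bp^{\top}\big]\bPhi^{\top}
\]
is the grid estimate of $\phi^{k}\phi^{l}$ minus the product of the grid
estimates of $\phi^{k}$ and $\phi^{l}$. These three estimates are
uniformly bounded, since $\bp$ is a probability vector, and Theorem
\ref{thm:main} applies to each. Hence the matrix converges to the
posterior covariance of $\bphi_{t+\rho}(X_{t+\rho})$, uniformly on
$\mathbb{N}_{T}\times\widehat{\Omega}_{T}$.

\section{Analytical Examples}

Consider the autoregression $X_{t}=\psi(X_{t-1})+W_{t}$ on
$\cZ=[-B-\alpha,B+\alpha]$, where $|\psi|\le B$ and the $W_{t}$ are
independent, with values in $[-\alpha,\alpha]$. In \cite{KP16}, this
model is studied with truncated Gaussian noise.

\subsection{Markovian Filter}

By Case (B), the Markovian filter for this model converges whenever
$\psi$ is continuous.

For general dynamics, some hypothesis on the kernel is necessary. Take
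$\cZ=[0,1]$ with $n$ equal cells and their midpoints. Let $X_{-1}$ be
uniform and $X_{t}=f(X_{t-1})$, where $f(x)=x$ for irrational $x$ and
$f(x)=0$ otherwise. If $\bmu_{t}$ and $\mathbf{C}_{t}$ are constant,
then $\E\{X_{t}|\sY_{t}\}=1/2$. All midpoints are rational, so the
Markovian filter returns $1/(2n)$ for every $t\ge0$.

\subsection{Marginal Filter}

For continuous $\psi$ and truncated Gaussian noise,
\cite[Theorem 7]{KP16} gives conditional regularity only up to an
additive term, namely the value of the noise density at $\alpha$. Case
(A) shows that this term causes no asymptotic error. Indeed, the
marginal filter converges for every bounded Borel $\psi$, every noise
law and every initial law. If $\psi$ is continuous, Case (B) also allows
a single matrix, computed from an invariant law, to be used when the
state does not start from that law.

Conditional regularity can also fail outright. Let
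$X_{t}=2X_{t-1}\bmod1$ on $[0,1]$, with $X_{-1}$ uniform and $n\ge2$
equal cells. Each $\cK(\cdot|x)$ is a point mass, so there is no
transition density, and type II fails. Each entry of the marginal matrix
is $0$ or $1/2$, so type I would require $\delta_{n}\ge n/2$. The kernel
is not Feller either. Theorem \ref{thm:main} nevertheless applies to the
marginal filter.

\section{Conclusion}

Asymptotic optimality of grid based filters follows from Bayes' formula
and two elementary properties of cell averages. One induction covers the
Markovian quantization in the supremum norm and the marginal
quantization in $L^{1}$, the latter with no condition on the kernel. As
in \cite{KP16}, the theorem concerns a finite horizon and asserts no
rate. For rates under Lipschitz hypotheses, see \cite{PP05,PS15}.

\section*{Appendix A: Proof of Lemma \ref{lem:avg}}

Both operators integrate against probability measures, which gives
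\eqref{eq:contr} in Case (B). In Case (A), integrate the inequalities
$|\cK_{t}h|\le\cK_{t}|h|$ and $|\cA_{t}^{n}h|\le\cA_{t}^{n}|h|$, using
\[
\int\cK_{t}|h|\,\mathrm{d}\nu_{t-1}=\int|h|\,\mathrm{d}\nu_{t},\qquad
\int\cA_{t}^{n}|h|\,\mathrm{d}\nu_{t}
=\sum_{j}\nu_{t}(\cZ_{n}^{j})\int|h|\,\mathrm{d}w_{t,n}^{j}
=\int|h|\,\mathrm{d}\nu_{t}.
\]

If $h$ is continuous, $\|\cA_{t}^{n}h-h\|_{\infty}$ is at most the
largest oscillation of $h$ on a cell, which tends to $0$ by uniform
continuity. This settles Case (B). In Case (A), for any continuous $c$,
\eqref{eq:contr} gives
\[
\|\cA_{t}^{n}h-h\|_{(t)}\le2\|h-c\|_{(t)}+\|\cA_{t}^{n}c-c\|_{\infty}
\longrightarrow2\|h-c\|_{(t)}.
\]
The limit can be made arbitrarily small, since continuous functions are
dense in $L^{1}$ of any finite Borel measure on a compact metric space
\cite[Theorems 2.18 and 3.14]{Rudin}.\fin

\section*{Appendix B: Proof of Lemma \ref{lem:prod}}

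Put $\hat{g}_{s}^{n}=g_{s}^{n}\circ\cQ_{n}$. This function is constant
on cells and agrees with $g_{s}^{n}$ at the grid points. It converges
uniformly to $g_{s}$, by uniform continuity of $g_{s}$. Starting from
$v_{S}=v_{S}^{n}=1$, define, for $s=S,\ldots,0$,
\[
v_{s-1}=\cK_{s}(g_{s}v_{s}),\qquad
v_{s-1}^{n}=\cA_{s-1}^{n}\cK_{s}(\hat{g}_{s}^{n}v_{s}^{n}).
\]
Each $v_{s}$ belongs to $\cH$, and each $v_{s}^{n}$ is constant on
cells. For any $h$ that is constant on cells, \eqref{eq:AP} gives
\[
(\cA_{s-1}^{n}\cK_{s}h)(\bx_{n}^{j})
=\sum_{i}h(\bx_{n}^{i})\,\bP_{s}^{n}(i,j),
\]
so $\cA_{s-1}^{n}\cK_{s}$ acts on such functions as the transition
operator of the grid chain. By the Markov property of $Z^{n}$ and of
$X$, the two sides of \eqref{eq:prod} are therefore
$\int v_{-1}^{n}\,\mathrm{d}\nu_{-1}$ and
$\int v_{-1}\,\mathrm{d}\nu_{-1}$. They differ by at most $e_{-1}^{n}$,
where $e_{s}^{n}\triangleq\|v_{s}^{n}-v_{s}\|_{(s)}$.

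Now write
\begin{equation}
v_{s-1}^{n}-v_{s-1}
=\cA_{s-1}^{n}\cK_{s}\big[\hat{g}_{s}^{n}(v_{s}^{n}-v_{s})
+(\hat{g}_{s}^{n}-g_{s})v_{s}\big]
+\big(\cA_{s-1}^{n}v_{s-1}-v_{s-1}\big).\label{eq:split}
\end{equation}
By \eqref{eq:contr},
\begin{equation}
e_{s-1}^{n}\le\|\hat{g}_{s}^{n}\|_{\infty}\,e_{s}^{n}
+\|\hat{g}_{s}^{n}-g_{s}\|_{\infty}\|v_{s}\|_{\infty}
+\|\cA_{s-1}^{n}v_{s-1}-v_{s-1}\|_{(s-1)}.\label{eq:key}
\end{equation}
The factor $\|\hat{g}_{s}^{n}\|_{\infty}$ is bounded in $n$, and the
second term tends to $0$. The third tends to $0$ by Lemma \ref{lem:avg},
because $v_{s-1}\in\cH$ does not depend on $n$. Since $e_{S}^{n}=0$,
backward induction gives $e_{-1}^{n}\to0$.\fin

\section*{Appendix C: Proof of Theorem \ref{thm:main}}

Fix $t$, put $S=t+\rho$, and let $h$ be one coordinate of $\bphi_{S}$.

\medskip\noindent\textbf{(a)} Multiplying out the matrices, the
corresponding coordinate of
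$\bPhi_{S}^{n}\bP_{S}^{n}\cdots\bP_{t+1}^{n}\bE_{t}^{n}$ is
\[
\sum_{j_{-1},\ldots,j_{S}}
\Big[\nu_{-1}(\cZ_{n}^{j_{-1}})
\prod_{s=0}^{S}\bP_{s}^{n}(j_{s},j_{s-1})\Big]\,
h(\bx_{n}^{j_{S}})\prod_{s=0}^{t}\Lk_{s}(\bx_{n}^{j_{s}},\by_{s}).
\]
The bracket is the probability of a path of the grid chain, so the sum
is $U_{n}(h,\by_{0:t})$. The same computation with $h=1$ and $\rho=0$
gives $\|\bE_{t}^{n}\|_{1}=U_{n}(1,\by_{0:t})>0$.

\medskip\noindent\textbf{(b)} Put
$F_{n}=U_{n}(h,\cdot)/U_{n}(1,\cdot)$ and $F=U(h,\cdot)/U(1,\cdot)$.
Only finitely many pairs $(t,h)$ occur in \eqref{eq:goal}. By (a) and
\eqref{eq:Bayes}, it thus suffices to show that $F_{n}\to F$ uniformly
on the compact set $\{\bet:\max_{s}\|\bet_{s}\|_{2}\le R\}$. Suppose
not. After passing to a subsequence of the grids, there are
$\varepsilon>0$ and records $\bet^{n}\to\bet$ in this set such that
\begin{equation}
|F_{n}(\bet^{n})-F(\bet^{n})|\ge\varepsilon\quad\text{for all }n.
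\label{eq:contra}
\end{equation}
Take $g_{s}^{n}=\Lk_{s}(\cdot,\bet_{s}^{n})$ and
$g_{s}=\Lk_{s}(\cdot,\bet_{s})$ for $s\le t$, and $g_{s}^{n}=g_{s}=1$
for $t<s\le S$. Then $g_{s}^{n}\to g_{s}$ uniformly, since $\Lk_{s}$ is
uniformly continuous on compact sets. Lemma \ref{lem:prod} gives
$U_{n}(1,\bet^{n})\to U(1,\bet)>0$. With $g_{S}^{n}$ and $g_{S}$
multiplied by $h$, it gives $U_{n}(h,\bet^{n})\to U(h,\bet)$. Hence
$F_{n}(\bet^{n})\to F(\bet)$. Since $F$ is continuous, also
$F(\bet^{n})\to F(\bet)$, which contradicts \eqref{eq:contra}.

\medskip\noindent\textbf{(c)} Put $\theta=CN(1+\log(T+1))$, so that
$\theta\ge N$. By \eqref{eq:obs}, $\|\by_{s}\|_{2}>R$ implies
$\|\bu_{s}\|_{2}^{2}>6\theta$. Since
$\E\{\exp(\|\bu_{s}\|_{2}^{2}/4)\}=2^{N/2}\le e^{\theta/2}$, Markov's
inequality and a union bound give
\[
1-\cP(\widehat{\Omega}_{T})\le(T+1)\,e^{\theta/2}e^{-3\theta/2}
=(T+1)^{1-CN}e^{-CN},
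\]
which is \eqref{eq:prob}.\fin

\begin{thebibliography}{99}

\bibitem{KP16}
D.~S. Kalogerias and A.~P. Petropulu, ``Grid based nonlinear filtering
revisited: Recursive estimation \& asymptotic optimality,''
arXiv:1604.02631, 2016.

\bibitem{KP15}
D.~S. Kalogerias and A.~P. Petropulu, ``Asymptotically optimal discrete
time nonlinear filters from stochastically convergent state process
approximations,'' arXiv:1411.6719, 2014.

\bibitem{PP05}
G.~Pag\`es and H.~Pham, ``Optimal quantization methods for nonlinear
filtering with discrete-time observations,'' \textit{Bernoulli},
vol.~11, no.~5, pp.~893--932, 2005.

\bibitem{PS15}
G.~Pag\`es and A.~Sagna, ``Improved error bounds for quantization based
numerical schemes for BSDE and nonlinear filtering,'' arXiv:1510.01048,
2015.

\bibitem{Li76}
T.-Y. Li, ``Finite approximation for the Frobenius--Perron operator: A
solution to Ulam's conjecture,'' \textit{J. Approx. Theory}, vol.~17,
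pp.~177--186, 1976.

\bibitem{LMT98}
X.~Li, P.~Mikusi\'nski, and M.~D. Taylor, ``Strong approximation of
copulas,'' \textit{J. Math. Anal. Appl.}, vol.~225, no.~2,
pp.~608--623, 1998.

\bibitem{Kulpa99}
T.~Kulpa, ``On approximation of copulas,'' \textit{Internat. J. Math.
Math. Sci.}, vol.~22, no.~2, pp.~259--269, 1999.

\bibitem{JP20}
B.~Jourdain and G.~Pag\`es, ``Quantization and martingale couplings,''
arXiv:2012.10370, 2020.

\bibitem{KBY24}
A.~D. Kara, E.~Bayraktar, and S.~Y\"uksel, ``Near optimal approximations
and finite memory policies for POMDPs with continuous spaces,''
arXiv:2410.02895, 2024.

\bibitem{BKK99}
A.~G. Bhatt, G.~Kallianpur, and R.~L. Karandikar, ``Robustness of the
nonlinear filter,'' \textit{Stochastic Process. Appl.}, vol.~81, no.~2,
pp.~247--254, 1999.

\bibitem{CLM18}
D.~Crisan, A.~L\'opez-Yela, and J.~M\'iguez, ``Stable approximation
schemes for optimal filters,'' arXiv:1809.00301, 2018.

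\bibitem{Rudin}
W.~Rudin, \textit{Real and Complex Analysis}, 3rd ed. McGraw-Hill, 1987.

\end{thebibliography}

\end{document}
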